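# The energy price of min-max demand side management with thermal loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peak minimization in smart grids is usually motivated by assuming that rescheduling does not change the energy consumed. For thermostatically controlled loads this is false, because heat stored in advance leaks away. We ask how much energy is needed to bring the peak within a factor $1+\varepsilon$ of its minimum. For $\varepsilon=0$, the ratio to the minimum energy can grow linearly with the horizon. For every $\varepsilon>0$, we bound it independently of the horizon, the number of devices, their power ratings and their temperature limits. As $\varepsilon\to0$, the worst-case ratio is $\ln(1/\varepsilon)+O(1)$ when the devices have a common time constant. It is asymptotic to $e^{1+\sqrt{2\ln(1/\varepsilon)}}/\sqrt{2\ln(1/\varepsilon)}$ when the time constants are arbitrary. If the guarantee must hold for every single device, the ratio is $\Theta(1/\varepsilon)$ in both cases. Two local changes to a known distributed min-max algorithm achieve the total and the individual guarantee together, up to constant factors.

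## I. Introduction

Demand side management programs shift flexible consumption in order to flatten the aggregate load, often measured by its peak-to-average ratio [3]. Notarnicola, Franceschelli and Notarstefano [1], [2] note that this is a min-max problem as long as the average load does not depend on the schedule, and they solve the min-max problem with a duality-based distributed algorithm. Their test case is a network of Thermostatically Controlled Loads (TCLs), for which the average does depend on the schedule. A heater avoids a peak by running early, and part of the stored heat is lost before it is needed. The min-max objective ignores this loss.

In this paper we ask how large the loss has to be. If the peak may exceed its optimal value by a factor $1+\varepsilon$, by what factor must the energy exceed its own minimum, in total and for a single device?

For lossless devices the two objectives do not conflict. Their feasible sets are generalized polymatroids [4], and one valley-filling profile is optimal for both [5], [6]. For general convex sets the conflict grows with the horizon $S$. For instance, on the set $\{x\in[0,1]^S: x_S+S^{-1/2}\sum_{s<S}x_s\ge1\}$ the minimum energy is $1$, while every schedule within twice the optimal peak uses at least $\sqrt S-2$.

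Leakage has been studied from several other angles. Peak minimization with a lossy battery is treated in [7], and battery models of TCL populations in [8]. The energy lost in a prescribed demand response event is measured in [9] and analyzed in [10]. The cost of pre-cooling one facility under uncertain demand is considered in [11]. In [12], zones with different decay rates share a power limit and are served in an ordered sequence, as they are in our example of Section V-B. We know of no earlier bound on the energy cost of a near-optimal peak that is independent of the horizon.

The main contribution is such a bound, with matching examples. With $L=\ln(1+1/\varepsilon)$, the worst-case ratios are as follows.

| | Common time constant, as in [1] | Arbitrary time constants |
|---|---|---|
| Total energy | between $(1+\varepsilon)L$ and $L+3$ | $(1+o(1))\,e^{1+\sqrt{2L}}/\sqrt{2L}$ |
| Energy of each device | $\Theta(1/\varepsilon)$ | $\Theta(1/\varepsilon)$ |

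Thus a diversity of time constants makes the total cost grow faster than any power of $L$, though slower than any power of $1/\varepsilon$. Also, the unavoidable cost to one household can be exponentially larger than the cost to the network. The proofs show that a large energy loss forces a large shadow price on the peak constraint. Integrating this relation in the peak limit shows that a large loss can occur only very close to the optimal peak.

As a second contribution, we modify the local problem of [1] so that its limit points satisfy the total and individual guarantees simultaneously.

Section II recalls two tools. Section III gives the model and the algorithm. Section IV proves the upper bounds, and Section V constructs the matching examples.

## II. Preliminaries

Throughout, $0<\varepsilon\le1$ and $L=\ln(1+1/\varepsilon)$.

### A. Parametric linear programs

Consider a bounded linear minimization problem in which a scalar $C$ is the right-hand side of $S$ constraints of type "$\le$". Its value $E(C)$ is continuous, nonincreasing and piecewise affine on the range where the problem is feasible. At interior points of differentiability, $-E'(C)=\mathbf 1^\top\mu$ for every optimal multiplier $\mu$ of those constraints [13, §5.6].

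**Lemma 2.1.** Let $P>0$ and let $R$ be continuous, nonincreasing and piecewise affine on $[P,(1+\varepsilon)P]$, with value $R_1$ at the right endpoint. Let $\psi$ be continuous and positive on $[R_1,\infty)$. If $-CR'(C)\ge\psi(R(C))$ wherever $R$ is differentiable, then
$$\ln(1+\varepsilon)\le\int_{R_1}^\infty\frac{dr}{\psi(r)}.$$

*Proof.* Integrate $1/C\le-R'(C)/\psi(R(C))$. ∎

### B. The distributed min-max method

Let $N$ nodes communicate over a connected undirected graph, with neighbor sets $\mathcal N_i$. Node $i$ holds a nonempty compact convex set $Y_i\subset\mathbb R^S$. At iteration $k$ of the method of [1], it computes a primal-dual optimal pair $((x^i,\rho^i),\mu^i)$ of
$$\min\ \rho^i\quad\text{subj. to}\quad x^i\in Y_i,\quad x^i+\sum_{j\in\mathcal N_i}(\lambda^{ij}-\lambda^{ji})\preceq\rho^i\mathbf 1,\tag{1}$$
and then updates
$$\lambda^{ij}\leftarrow\lambda^{ij}-\gamma(k)(\mu^i-\mu^j),\qquad j\in\mathcal N_i.\tag{2}$$

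**Proposition 2.2** ([1], proved in [2]). Let $\gamma(k)\ge0$, $\sum_k\gamma(k)=\infty$ and $\sum_k\gamma(k)^2<\infty$. Then every limit point of the iterates $(x^1,\dots,x^N)$ minimizes $\max_s\sum_ix^i_s$ over $Y_1\times\dots\times Y_N$.

## III. Problem Set-up and Distributed Algorithm

### A. Peak and energy of a TCL network

Device $i$ has a retention factor $a_i=e^{-\alpha_i}\in(0,1)$ and a power rating $\bar x_i>0$. Its consumption $x^i\in\mathbb R^S$ determines its stored heat through
$$h^i_0=0,\qquad h^i_s=a_ih^i_{s-1}+x^i_s,\qquad s=1,\dots,S.$$
For given limits $\underline h^i,\overline h^i\in\mathbb R^S$, its feasible set is
$$X_i=\{x^i\in[0,\bar x_i]^S:\ \underline h^i\preceq h^i\preceq\overline h^i\},$$
which we assume nonempty. The TCLs of [1] have this form, with $\bar x_i=1$ and a common $a_i$. Their temperature is a positive multiple of $h^i_s$ plus a known sequence, fixed by the initial and outside temperatures.

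We call an instance *homogeneous* if all $a_i$ are equal. Its ratings and limits may still differ. We drop the index $i$ when only one device is involved.

A *schedule* is a point $x\in X_1\times\dots\times X_N$. Its peak and energies are
$$P(x)=\max_s\sum_ix^i_s,\qquad E_i(x)=\mathbf 1^\top x^i,\qquad E(x)=\sum_iE_i(x).$$
Their minima over all schedules are $P^\star$, $E_i^\star$ and $E^\star=\sum_iE_i^\star$. A device with $E_i^\star=0$ can stay off, so we assume that all $E_i^\star>0$.

**Lemma 3.1.** Each device has a feasible heat trajectory $h^\circ$ that lies below all the others. The corresponding consumption $x^\circ$ has minimum energy.

*Proof.* The constraints $ah_{s-1}\le h_s\le ah_{s-1}+\bar x$ and $\underline h\preceq h\preceq\overline h$ define a compact set that is closed under componentwise minima. Hence it has a least element. Moreover,
$$\mathbf 1^\top x=(1-a)\sum_{s<S}h_s+h_S\tag{3}$$
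is increasing in $h$. ∎

We will use two elementary bounds. First, $0\le(1-a)h_s\le\bar x$. Second, if numbers $x_t\in[0,\bar x]$, indexed by slots $t\le d$, have sum $n\bar x$ for a real $n$, then
$$(1-a)\sum_ta^{d-t}x_t\le\bar x\,(1-a^n).\tag{4}$$
Indeed, the left side is largest when the last slots are filled first. It then interpolates the concave right side linearly between integer values of $n$.

**Definition 3.2.** The *total price* $\Gamma_{\rm het}(\varepsilon)$ is the least $\Gamma$ such that every instance has a schedule with
$$P(x)\le(1+\varepsilon)P^\star,\qquad E(x)\le\Gamma E^\star.$$
The *individual price* $\kappa_{\rm het}(\varepsilon)$ is the least $\kappa$ such that every instance has a schedule with
$$P(x)\le(1+\varepsilon)P^\star,\qquad E_i(x)\le\kappa E_i^\star\ \text{ for all }i.$$
Restricting to homogeneous instances defines $\Gamma_{\rm hom}(\varepsilon)$ and $\kappa_{\rm hom}(\varepsilon)$.

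### B. Algorithm description

Each node adds an energy budget and an energy cost to problem (1). The budget $\kappa E_i^\star$ is computed locally, and the weight $\tau>0$ is common to all nodes.

> **Distributed Algorithm: Energy-Aware Peak Minimization** (node $i$)
>
> **Gather** $\lambda^{ji}$ from $j\in\mathcal N_i$.
>
> **Solve**
> $$\begin{aligned}\min_{x^i,\rho^i}\ \ &\rho^i+\tau\mathbf 1^\top x^i\\ \text{subj. to}\ \ &x^i\in X_i,\quad\mathbf 1^\top x^i\le\kappa E_i^\star,\\ &x^i+\textstyle\sum_{j\in\mathcal N_i}(\lambda^{ij}-\lambda^{ji})\preceq\rho^i\mathbf 1,\end{aligned}$$
> and let $\mu^i$ be an optimal multiplier of the last constraint.
>
> **Gather** $\mu^j$ from $j\in\mathcal N_i$ and **update** $\lambda^{ij}$ by (2).

The values of $\kappa$ and $\tau$ are given in Theorem 4.8.

## IV. Analysis

### A. Local multipliers and a packing lemma

Fix weights $u_i>0$ and a peak limit $C>P^\star$, and consider the linear program
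$$E_u(C)=\min\Big\{\sum_iu_iE_i(x):\ x\text{ a schedule},\ \sum_ix^i_s\le C\text{ for all }s\Big\}.\tag{5}$$
Let $x$ be optimal, and let $\mu\succeq0$ be an optimal multiplier of the peak constraints. Then $x^i$ minimizes $\sum_s(u_i+\mu_s)x^i_s$ over $X_i$, and the total load equals $C$ in every slot with $\mu_s>0$. Put
$$E_u^\star=\sum_iu_iE_i^\star,\qquad R(C)=E_u(C)/E_u^\star,\qquad M=C\,\mathbf 1^\top\mu.$$
Wherever $R$ is differentiable,
$$M=-CR'(C)\,E_u^\star.\tag{6}$$
Our aim is to bound $M$ from below in terms of $R$.

Let $\theta_s=h_s-h^\circ_s\ge0$ be the excess heat of a device. We have $\theta_S=0$. Otherwise, take the last $t$ with $\theta_{t-1}=0$. Then $x_t>0$ and $\theta_s>0$ for all $s\ge t$, so $x_t$ could be decreased, contradicting optimality.

Cut the horizon after every slot with $\theta_s=0$, and call the resulting intervals the *excursions* of the device. Write $d=d_i(t)$ for the last slot of the excursion containing $t$, and set $w_t=a^{d-t}$. If an excursion $[t_0,d]$ has more than one slot, then $x_{t_0}>0$ and $x_d<x_d^\circ\le\bar x$. Solving the dynamics backwards from $\theta_d=0$ gives
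$$\theta_s=\sum_{r=s+1}^da^{s-r}(x^\circ_r-x_r),\qquad t_0-1\le s\le d.\tag{7}$$
In particular, for $t_0\le t_1\le d$,
$$\sum_{t=t_1}^dw_tx_t\le\sum_{t=t_1}^dw_tx_t^\circ,\qquad\text{with equality if }t_1=t_0.\tag{8}$$

On the excursion $[t_0,d]$, define the *local multiplier* $\nu_s\ge0$ by
$$u+\nu_s=\max\{(u+\mu_t)a^{t-s}:\ t_0\le t\le s,\ \text{ and } t=t_0\text{ or }x_t>0\}.$$
The next lemma is a standard exchange argument.

**Lemma 4.1.** The local multipliers have the following properties.

1. Within an excursion, $u+\nu_{s+1}\ge(u+\nu_s)/a$. In particular, $\nu$ is increasing there.
2. If $x_s>0$, then $\nu_s\ge\mu_s$.
3. If $x_s<\bar x$, then $\nu_s\le\mu_s$.

*Proof.* Properties 1 and 2 follow from the definition. For property 3, we may assume that the maximum is attained at some $t<s$, so that $x_t>0$. Decrease $x_t$ by a small $\delta$ and increase $x_s$ by $\delta a^{s-t}$. This lowers $h$ on $[t,s)$, where $\theta>0$, and changes it nowhere else. The new consumption is feasible, so optimality gives $(u+\mu_s)a^{s-t}\ge u+\mu_t$. ∎

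We say that a device-slot pair $(i,t)$ *covers* a point $(s,y)$, with $y>0$, if
$$t<s\le d_i(t)\qquad\text{and}\qquad\nu^i_t<y\le\nu^i_{t+1}.$$
Each pair thus covers a rectangle in the plane of times and multipliers. The key fact is that these rectangles, weighted by consumption, cannot overlap much.

**Lemma 4.2 (Packing).** For every slot $s$ and every $y>0$,
$$\sum_{(i,t)\text{ covers }(s,y)}x^i_t\ \le\sum_{i:\ \nu^i_s\ge y}x^i_s\ \le\ C.$$

*Proof.* By property 1, each device has at most one covering pair $(i,t)$, and then $\nu^i_r\ge y$ for $t<r\le s$. We ignore pairs with $x^i_t=0$ and assume that some pair remains.

If $\mu_s<y$, property 3 gives $x^i_s=\bar x_i\ge x^i_t$ for each covering pair, which proves the claim.

If $\mu_s\ge y$, the load in slot $s$ is $C$, and by property 2 the middle sum equals $C$. Take a covering pair $(j,r)$ with $r$ maximal. By property 2, $\mu_r\le\nu^j_r<y$. Any covering pair $(i,t)$ with $t<r$ has $\nu^i_r\ge y>\mu_r$, so $x^i_t\le\bar x_i=x^i_r$. Hence the left side is at most $\sum_ix^i_r\le C$. ∎

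### B. Total energy

In this subsection all $u_i=1$. We write $E=E(x)$, $p_s=1+\mu_s$ and $\pi^i_s=1+\nu^i_s$.

Fix $V>1$ and let $A=\{s:p_s\ge V\}$. Call $(i,s)$ *late* if $\pi^i_t\ge V>p_t$ for some $t\le s$ in the same excursion. The late slots form a final segment of each excursion. A pair with $\pi^i_s\ge V$ is either late or has $s\in A$. Let
$$W=\sum_{(i,s)\text{ late}}(1-a_i)\theta^i_s.$$

**Lemma 4.3.** We have $C|A|+W\le M/(V-1)$.

*Proof.* Consider an excursion with first late slot $t_1$ and last slot $d$. Summing (7) over $s\ge t_1$ gives
$$(1-a)\sum_{s=t_1}^d\theta_s\le\bar x\sum_{t_1<r\le d,\ x_r<\bar x}(a^{t_1-r}-1).$$
For each $r$ in this sum, properties 1 and 3 give $p_r\ge\pi_r\ge Va^{t_1-r}$. So $r\in A$, and its term is at most $p_r/V-1$.

Now fix $r\in A$ at which some device is late, and let $t$ be the last slot before $r$ that is not in $A$. Every device that is late at $r$ has its first late slot outside $A$, hence at or before $t$. It therefore has $\pi^i_t\ge V>p_t$ and runs at full power in slot $t$. The ratings of these devices thus sum to at most $C$, and
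$$W\le C\sum_{r\in A}(p_r/V-1).$$
To conclude, note that $p_r/V\le\mu_r/(V-1)$ for $r\in A$. ∎

**Lemma 4.4.** For a homogeneous instance and every $\ell>0$,
$$E\le(\ell+2)E^\star+\frac{M}{e^\ell-1}.$$

*Proof.* Let $V=e^\ell$ and $m=\lceil\ell/\alpha\rceil$. Then $a^{-m}\ge V$ and $(1-a)m\le\ell+1$. Since $a$ is common to all devices, the peak limit gives
$$(1-a)\sum_i\theta^i_s\le(1-a)\sum_ih^i_s\le C\qquad\text{for all }s.\tag{9}$$

Fix a slot $t$. For $s\ge t$, put
$$I_s=\{i:\pi^i_s\ge a^{t-s}\},\qquad D_s=\sum_{i\in I_s}\theta^i_s,\qquad z^\circ_s=\sum_ix^{i\circ}_s.$$
By property 1, a device of $I_{s-1}$ with $\theta^i_{s-1}>0$ belongs to $I_s$. Hence, for $s>t$,
$$D_s\ge D_{s-1}-z^\circ_s+\sum_{i\in I_s}\big(x^i_s-(1-a)\theta^i_{s-1}\big).$$
The last sum is nonnegative. If $p_s\ge a^{t-s}$, the load is $C$ and all running devices lie in $I_s$, so (9) applies. Otherwise, every device in $I_s$ has $x^i_s=\bar x_i\ge(1-a)\theta^i_{s-1}$.

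The set $I_t$ contains all devices, and $D_S=0$. Reading terms beyond slot $S$ as zero, we obtain
$$\sum_i\theta^i_t\le\sum_{s=t+1}^{t+m}z^\circ_s+\sum_{i:\ \pi^i_{t+m}\ge V}\theta^i_{t+m}.$$
Multiply by $1-a$ and sum over $t$. By (3), the left side becomes $E-E^\star$. The first term on the right gives at most $(\ell+1)E^\star$. By (9), the second gives at most $C|A|+W$. Lemma 4.3 completes the proof. ∎

With different time constants, (9) fails, and we use the packing lemma instead.

**Lemma 4.5.** For every instance and every $b>0$,
$$(1+b)e^{-b}E\le E^\star+\frac{2M}{e^{b^2/2}-1}.$$

*Proof.* Let $V=e^{b^2/2}$. For $1\le\pi\le V$, define
$$\beta(\pi)=\sqrt{b^2-2\ln\pi},\qquad G(\pi)=(1+\beta(\pi))\,e^{-\beta(\pi)},$$
and set $G(\pi)=1$ for $\pi>V$. The function $G$ is continuous and nondecreasing, with $G(1)=(1+b)e^{-b}$. On $[1,V]$, its derivative with respect to $\ln\pi$ is $e^{-\beta(\pi)}$, which is increasing.

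Integrate the first inequality of Lemma 4.2 against $dG(1+y)$ and sum over $s$. After rearranging, this gives
$$G(1)E\le\sum_{i,t}x^i_t\phi^i_t,\qquad \phi_t:=G(\pi_t)-(d-t)\big[G(\pi_{t+1})-G(\pi_t)\big],\tag{10}$$
where the last term is absent for $t=d$. We always have $\phi_t\le1$. Every pair belongs to at least one of four classes.

*(a) Either $t=d$, or $t<d$ and $\pi_{t+1}<V$.* Here $\phi_t\le w_t$. This is clear for $t=d$. Otherwise $\ln\pi_{t+1}\ge\ln\pi_t+\alpha$ by property 1. With $\beta=\beta(\pi_t)$, the inequality $1+v\le e^v$ then gives
$$\phi_t\le e^{-\beta}\big(1+\beta-\alpha(d-t)\big)\le e^{-\alpha(d-t)}=w_t.$$

*(b) $t<d$ and $\pi_t<V\le\pi_{t+1}$.* The pair covers $(d,V-1)$. Since $x_d<\bar x$, we have $p_d\ge\pi_d\ge V$, so $d\in A$. By Lemma 4.2, these pairs consume at most $C|A|$ in total.

*(c) $t\in A$.* These pairs also consume at most $C|A|$.

*(d) The pair is late.* Suppose the late slots of the excursion are $[t_1,d]$. We have $x_t-x^\circ_t=\theta_t-a\theta_{t-1}$ and $aw_{t+1}=w_t$, so summation by parts gives
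$$\sum_{t=t_1}^d(1-w_t)(x_t-x^\circ_t)=(1-a)\sum_{t=t_1}^d\theta_t-a(1-w_{t_1})\theta_{t_1-1}\le(1-a)\sum_{t=t_1}^d\theta_t.$$

Combining the four classes with (10), and using the equality case of (8),
$$\begin{aligned}G(1)E&\le\sum_{i,t}w^i_tx^i_t+2C|A|+\sum_{\text{late}}(1-w^i_t)x^i_t\\&\le\sum_{i,t}w^i_tx^{i\circ}_t+2C|A|+\sum_{\text{late}}(1-w^i_t)x^{i\circ}_t+W\\&\le E^\star+2C|A|+W.\end{aligned}$$
Now apply Lemma 4.3. ∎

### C. Individual energy

We return to arbitrary positive weights.

**Lemma 4.6.** For every instance and every $\Lambda\ge2$,
$$E_u(C)\le4\Lambda E_u^\star+4M/\Lambda.$$

*Proof.* For $t\le s\le d$ in one excursion, let $\xi(t,s)=a^{t-s}/\Lambda$. Define
$$\omega_t=(1-a)\sum_s\sqrt{\xi(t,s)},$$
where the sum runs over those $s\in(t,d]$ with $x_s<\bar x$ and $\xi(t,s)\ge1$. We treat large and small values of $\omega_t$ separately.

*Slots with $\omega_t>1/2$.* Take an index $s$ in the sum defining $\omega_t$, and any $y\in(\nu_t,\ \nu_t+(1-a)u]$. By property 1, the pair $(i,t)$ covers $(s,y)$. By properties 1 and 3,
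$$\mu_s\ge a^{t-s}(u+\nu_t)-u\ge a^{t-s}y=\Lambda\,\xi(t,s)\,y.$$
Thus $y\le\mu_s/\Lambda$ and $\xi(t,s)\le\mu_s/(\Lambda y)$. The interval of admissible $y$ has length $(1-a)u$, so Lemma 4.2 gives
$$\sum_{i,t}u_ix^i_t\omega^i_t\le\sum_s\int_0^{\mu_s/\Lambda}C\sqrt{\frac{\mu_s}{\Lambda y}}\,dy=\frac{2M}{\Lambda}.$$
The slots with $\omega_t>1/2$ therefore contribute at most $4M/\Lambda$ to $E_u(C)$.

*Slots with $\omega_t\le1/2$.* Fix an excursion, and let $n\bar x$ be the energy of $x^\circ$ on it. Let $t_1$ be its first slot with $\omega_{t_1}\le1/2$, which exists because $\omega_d=0$. It suffices to prove
$$\sum_{t=t_1}^dx_t\le4\Lambda n\bar x.\tag{11}$$

Put $\xi=\xi(t_1,d)$. If $\xi<4$, then $w_t>1/(4\Lambda)$ on $[t_1,d]$, and (11) follows from (8).

Suppose $\xi\ge4$. The slots $s$ with $\xi(t_1,s)\ge1$ form a final segment $J=(d-m,d]$, which does not contain $t_1$. Its length $m$ satisfies $a^m<1/\xi\le a^{m-1}$. On $J$ we have $w_s\le\sqrt{w_s}=\sqrt{\xi(t_1,s)/\xi}$. Subtracting the slots of $J$ that are not at full power,
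$$\frac{1-a}{\bar x}\sum_{s\in J}w_sx_s\ge1-a^m-\frac{\omega_{t_1}}{\sqrt\xi}\ge1-\frac1\xi-\frac1{2\sqrt\xi}\ge1-\frac1{\sqrt\xi}.$$
By (8) and (4), the left side is at most $\min\{(1-a)n,\ 1-a^n\}$. Hence
$$(1-a)n\ge\tfrac12,\qquad a^n\le\xi^{-1/2}\le a^{(m-1)/2}.$$
It follows that $m\le2n+1\le4n$, so the energy used in $J$ is at most $4n\bar x$.

For $t\in[t_1,d-m]$ we have $a^{d-m-t}>1/\Lambda$. The energy used in these slots is therefore at most
$$\Lambda h_{d-m}\le\Lambda\bar x/(1-a)\le2\Lambda n\bar x.$$
Since $4+2\Lambda\le4\Lambda$, this proves (11). ∎

### D. Main results

**Theorem 4.7.** Let $B=1+\sqrt{2L+3}$. Then
$$\Gamma_{\rm hom}(\varepsilon)\le L+3,\qquad\Gamma_{\rm het}(\varepsilon)\le\frac{e^B}{B},\qquad\kappa_{\rm het}(\varepsilon)\le\frac{64}{\ln(1+\varepsilon)}.$$

*Proof.* Let $R_1=R((1+\varepsilon)P^\star)$. In each case we combine one of the preceding lemmas with (6) and Lemma 2.1.

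*Homogeneous instances.* We may assume $R_1>3$. Lemma 4.4 with $\ell=R-3$ gives $-CR'\ge e^{R-3}-1$. Hence
$$\ln(1+\varepsilon)\le-\ln(1-e^{3-R_1}),$$
which is equivalent to $R_1\le L+3$.

*Arbitrary instances.* The function $e^b/b$ is increasing for $b\ge1$, and $B>2$. So we may assume $R_1=e^{b_1}/b_1$ with $b_1\ge2$. Write $R=e^b/b$ and apply Lemma 4.5 with this $b$. It gives
$$-CR'\ge\frac{e^{b^2/2}-1}{2b}.$$
Since $dR/db\le e^b/b$,
$$e^{-L}\le\ln(1+\varepsilon)\le\int_{b_1}^\infty\frac{2e^b\,db}{e^{b^2/2}-1}\le\frac{2\sqrt e}{1-e^{-2}}\int_{b_1}^\infty e^{-(b-1)^2/2}\,db\le4e^{-(b_1-1)^2/2}.$$
Thus $(b_1-1)^2\le2L+2\ln4$, and $b_1\le B$.

*Individual energy.* Fix $u$, and assume $R_1\ge16$, since otherwise $R_1$ already satisfies the bound. Lemma 4.6 with $\Lambda=R/8$ gives $-CR'\ge R^2/64$. Hence $R_1\le\kappa:=64/\ln(1+\varepsilon)$.

For all positive weights, and by continuity for all nonnegative ones, there is thus a schedule of peak at most $(1+\varepsilon)P^\star$ with
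$$\sum_iu_i\big(E_i(x)-\kappa E_i^\star\big)\le0.$$
These schedules form a compact convex set. By the minimax theorem, one of them satisfies $E_i(x)\le\kappa E_i^\star$ for all $i$. ∎

**Theorem 4.8.** Let $\kappa=64/\ln(1+\varepsilon)$. Let $\Gamma=e^B/B$, or $\Gamma=L+3$ if the instance is homogeneous. Choose
$$\tau\in[\tau_0/2,\tau_0],\qquad\tau_0=\frac{\varepsilon P^\star}{\Gamma E^\star},$$
and step-sizes as in Proposition 2.2. Then every limit point $x$ of the algorithm of Section III-B satisfies
$$P(x)\le(1+4\varepsilon)P^\star,\qquad E(x)\le7\Gamma E^\star,\qquad E_i(x)\le\kappa E_i^\star\ \text{ for all }i.$$

*Proof.* By Theorem 4.7, some schedule $x'$ meets the individual budgets with peak at most $(1+\varepsilon)P^\star$. Replace each upper limit $\overline h^i$ by the heat trajectory of $x'$. The new instance has the same least trajectories, and its optimal peak is at most $(1+\varepsilon)P^\star$.

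Applying Theorem 4.7 to the new instance gives a schedule $x''$ with
$$P(x'')\le(1+\varepsilon)^2P^\star\le(1+3\varepsilon)P^\star,\qquad E(x'')\le\Gamma E^\star.$$
By (3), $x''$ also meets the budgets.

The invertible change of variables
$$\tilde x^i=x^i+\tau(\mathbf 1^\top x^i)\mathbf 1,\qquad\tilde\rho^i=\rho^i+\tau\mathbf 1^\top x^i$$
turns the algorithm into (1)–(2). By Proposition 2.2, every limit point $x$ minimizes $P+\tau E$ among the schedules that meet the budgets. Therefore
$$P(x)+\tau E(x)\le(1+3\varepsilon)P^\star+\tau\Gamma E^\star.$$
The peak bound follows from $\tau\le\tau_0$. The energy bound follows from $P(x)\ge P^\star$ and $\tau\ge\tau_0/2$. ∎

**Remark 4.9.** To set $\tau$, the nodes need a common estimate of $P^\star/E^\star$ within a factor of two. It can be obtained by running the method of [1] and averaging the local costs $\rho^i$ and the values $E_i^\star$.

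## V. Worst-Case Examples

All devices in this section have rating $1$. Unless stated otherwise, the only constraint on a device's heat is a terminal requirement $h_S\ge\sigma$ with $\sigma\le1$, so its minimum energy is $\sigma$. Since $0\le h_s\le S$ automatically, all the constraints below can be written as a wide comfort band of constant width, positioned by a suitable outside temperature. The homogeneous examples are therefore instances of the model of [1].

Every example has $P^\star\le1$. It thus suffices to consider schedules with peak at most $c:=1+\varepsilon$.

### A. A common time constant

**Proposition 5.1.** We have $\Gamma_{\rm hom}(\varepsilon)\ge(1+\varepsilon)L$ and $\kappa_{\rm hom}(\varepsilon)\ge e^{(1+\varepsilon)L-1}$.

*Proof.* Let $\lceil1/(1-a)\rceil$ identical devices share equally a terminal requirement of $(1-a^S)/(1-a)$. A constant total load of $1$ is feasible, and $E^\star\le1/(1-a)$. For a schedule with peak at most $c$ and energy $E$, inequality (4) applied to the total load gives $1-a^S\le c(1-a^{E/c})$. Equivalently,
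$$\alpha E\ge c\ln\frac{c}{\varepsilon+a^S}.\tag{12}$$
Letting $S\to\infty$ and then $a\to1$ proves the first bound.

For the second, add a device with $h_s\le0$ for $s\le S-n$ and $h_S\ge(1-a^n)/(1-a)$. It must run at full power in exactly the last $n$ slots. Reduce the total requirement of the other devices to $(a^n-a^S)/(1-a)$.

A constant load of $1$ is still feasible, and (12) still holds. The other devices consume $E-n$, while their minimum energy is at most $a^n/(1-a)$. So one of them exceeds its own minimum by a factor of at least
$$\frac{1-a}{\alpha}\,a^{-n}\Big(c\ln\frac c{\varepsilon+a^S}-\alpha n\Big).$$
Let $S\to\infty$, and then let $a\to1$ with $\alpha n\to cL-1$, which is positive. The factor tends to $e^{cL-1}$. ∎

In the first example, the only total load with optimal peak is the constant one. The unmodified method of [1] therefore consumes, in the limit, at least $(1-a)S$ times the minimum energy. By contrast, allowing one percent more peak brings the worst-case total ratio to between $4.66$ and $7.62$, for all horizons. A single device may still have to consume over $38$ times its own minimum.

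**Remark 5.2.** The value $(1+\varepsilon)L$ is exact for homogeneous instances whose ratings all exceed $C=(1+\varepsilon)P^\star$. The proof of the first lower bound is unchanged if the ratings are raised.

For the upper bound, solve (5) with unit weights, and cut the horizon after each slot where all $\theta^i_s$ vanish. On a resulting block $[d-n,d]$, properties 1 and 3 give $p_s>1$, and hence load $C$, in every slot but the first. Therefore
$$C(1-a^n)\le(1-a)\sum_ih^{i\circ}_d\le P^\star,$$
so $\alpha n\le L$. The load-weighted average of $a^{d-s}$ over the block is at least its plain average. By convexity, the plain average is at least
$$\int_0^1e^{-\alpha nv}\,dv\ge\frac{1-e^{-L}}L=\frac1{(1+\varepsilon)L}.$$
The two loads $\sum_ix^i$ and $\sum_ix^{i\circ}$ have the same sum over the block when weighted by $a^{d-s}\le1$. So on each block the energy of $x$ is at most $(1+\varepsilon)L$ times that of $x^\circ$.

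### B. Different time constants

**Proposition 5.3.** As $\varepsilon\to0$, we have $\Gamma_{\rm het}(\varepsilon)\ge(1-o(1))\,e^{1+\sqrt{2L}}/\sqrt{2L}$.

*Proof.* Take $N=S$ devices. Device $i$ has terminal requirement $1/i$, and
$$\alpha_1=1,\qquad\alpha_i=\frac{\ln i}{i-1}\quad(i\ge2).$$
The sequence $\alpha_i$ is decreasing, and $a_i^{i-1}=1/i$.

Number the slots backwards, so that position $j$ is slot $S+1-j$. Running each device $i$ at full power in position $i$ alone is feasible, so $P^\star\le1$. Also, $E^\star=\sum_i1/i\sim\ln S$.

Give position $j$ the price
$$q_j=\exp\Big(\sum_{n=j+1}^S\alpha_n\Big)\ge1.$$
For device $i$, one unit of terminal heat bought in position $j$ costs $q_ja_i^{1-j}$. Passing from $j-1$ to $j$ multiplies this cost by $e^{\alpha_i-\alpha_j}$, so the cost is least at $j=i$. Thus device $i$ pays at least $q_ia_i^{1-i}/i=q_i$.

Consider a schedule with total load $z_j\le1+\varepsilon$ in each position $j$. Its energy satisfies
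$$E=\sum_jq_jz_j-\sum_j(q_j-1)z_j\ge\sum_jq_j-(1+\varepsilon)\sum_j(q_j-1)\ge S-\varepsilon\sum_jq_j.$$

We have $\alpha_n=\frac12\ln^2n-\frac12\ln^2(n-1)+O(n^{-2}\ln n)$. Hence
$$\ln q_j=\tfrac12\ln^2S-\tfrac12\ln^2j+O(1)$$
uniformly in $j$ and $S$. Since $\sum_je^{-\frac12\ln^2j}$ converges, there is an absolute constant $K$ such that
$$E\ge S\Big(1-K\varepsilon\,e^{\frac12(\ln S-1)^2}\Big).$$

Choose $S=\lfloor\exp(1+\sqrt{2L-2\ln L})\rfloor$. The bracket is then at least $1-K(1+\varepsilon)/L$, which tends to $1$. Finally, $S/\ln S\sim e^{1+\sqrt{2L}}/\sqrt{2L}$. ∎

Since $B=1+\sqrt{2L}+o(1)$, the examples match Theorem 4.7.

**Corollary 5.4.** As $\varepsilon\to0$,
$$\Gamma_{\rm hom}(\varepsilon)=\ln\frac1\varepsilon+O(1),\qquad\Gamma_{\rm het}(\varepsilon)\sim\frac{e^{1+\sqrt{2\ln(1/\varepsilon)}}}{\sqrt{2\ln(1/\varepsilon)}},$$
and both $\kappa_{\rm hom}(\varepsilon)$ and $\kappa_{\rm het}(\varepsilon)$ are $\Theta(1/\varepsilon)$.

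## VI. Conclusions

We have determined the worst-case energy cost of near-optimal peak minimization for networks of thermal loads. Exact minimization can waste a factor proportional to the horizon, while any fixed tolerance on the peak removes the dependence on both the horizon and the network size. The total price is known up to a factor $1+o(1)$, for common and for arbitrary time constants. The individual price is known up to a constant factor, and its leading constant remains open. The examples rely on wide comfort bands and abrupt changes in the required heat, so typical instances may cost much less. The upper bounds hold for all instances with time-invariant ratings and time constants, and a distributed algorithm attains them up to constant factors.

## References

[1] I. Notarnicola, M. Franceschelli, and G. Notarstefano, "A duality-based approach for distributed min-max optimization with application to demand side management," arXiv:1703.08376, 2017.

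[2] I. Notarnicola, M. Franceschelli, and G. Notarstefano, "A duality-based approach for distributed min-max optimization," arXiv:1611.09168, 2016.

[3] A.-H. Mohsenian-Rad, V. W. S. Wong, J. Jatskevich, R. Schober, and A. Leon-Garcia, "Autonomous demand-side management based on game-theoretic energy consumption scheduling for the future smart grid," *IEEE Trans. Smart Grid*, vol. 1, no. 3, 2010.

[4] K. Mukhi, G. Loho, and A. Abate, "Exact characterization of aggregate flexibility via generalized polymatroids," arXiv:2503.23458, 2025.

[5] S. Fujishige, "Lexicographically optimal base of a polymatroid with respect to a weight vector," *Math. Oper. Res.*, vol. 5, no. 2, 1980.

[6] L. Gan, U. Topcu, and S. H. Low, "Optimal decentralized protocol for electric vehicle charging," *IEEE Trans. Power Syst.*, vol. 28, no. 2, 2013.

[7] A. Bar-Noy, Y. Feng, M. P. Johnson, and O. Liu, "When to reap and when to sow: lowering peak usage with realistic batteries," in *Workshop on Experimental Algorithms*, 2008.

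[8] H. Hao, B. M. Sanandaji, K. Poolla, and T. L. Vincent, "Aggregate flexibility of thermostatically controlled loads," *IEEE Trans. Power Syst.*, vol. 30, no. 1, 2015.

[9] I. Beil, I. Hiskens, and S. Backhaus, "Round-trip efficiency of fast demand response in a large commercial air conditioner," *Energy and Buildings*, vol. 97, 2015.

[10] N. S. Raman and P. Barooah, "On the round-trip efficiency of an HVAC-based virtual battery," arXiv:1803.02883, 2018.

[11] L. Y. Chen, V. Shah, D. Walsh, and J. R. Marden, "Holding the cold: retention-aware inventory control for industrial refrigeration," arXiv:2610.06601, 2026.

[12] "Safe power-duration envelopes and curve-schedule trade-offs for rebound-constrained electro-thermal loads," arXiv:2612.42246.

[13] S. Boyd and L. Vandenberghe, *Convex Optimization*. Cambridge University Press, 2004.
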